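# How Much a Hessian–Vector Product Adds to a Gradient: Randomized Rates for Quadratics in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Jensen and Diehl showed that quasi-Newton and truncated-Newton methods obey the same linear lower bound during the first $n/2$ iterations in dimension $n$. They also proposed an oracle that returns a Hessian–vector product with each gradient. Their bound requires all directions to stay in prescribed subspaces. We study the oracle without this requirement, for strongly convex quadratics with known spectral bounds and in exact arithmetic. Let $Q$ be the condition number and $\rho=(\sqrt Q-1)/(\sqrt Q+1)$. For fixed $Q>1$ and $\theta\in(1/4,1/2)$, we construct a randomized method whose relative error after $k=\lfloor\theta n\rfloor$ calls is exponentially smaller than $\rho^k$ on every such quadratic, with probability tending to one. Conversely, for $Q\ge8$, large $n$ and $k\le3n/8$, no randomized method improves on $\rho^{\,n-\sqrt{n(n-2k)}}$ by more than a constant factor in the worst case. This exponent is asymptotically exact for uniformly distributed Hessians when $k$ is proportional to $n$, $Q\to\infty$ and $\sqrt Q\log Q=o(n)$.

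**Keywords** Hessian–vector products · Randomized methods · Conjugate gradients · Complexity analysis

**Mathematics Subject Classification** 90C60 · 65F10 · 90C53

## 1 Introduction

Hessian–vector products give access to curvature without forming a matrix. To classify methods that use them, Jensen and Diehl [1] introduced the *generalized first-order oracle*

$$(x,z)\ \mapsto\ \big(f(x),\nabla f(x),\nabla^2f(x)z\big).$$

They also extended Nesterov's span condition [2] to such methods. On a quadratic, the extended condition yields the usual Krylov subspaces, so the Hessian–vector product adds nothing. For $Q\ge8$ and $k\le n/2$, they obtain a quadratic on which

$$\frac{\|x_k-x^\star\|^2}{\|x_0-x^\star\|^2}\ge\frac12\left(\frac{\sqrt Q/1.1-1}{\sqrt Q/1.1+1}\right)^{2k}.\tag{1}$$

The oracle itself imposes no span condition, and randomized quasi-Newton methods do draw $z$ at random [3].

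For deterministic methods, a resisting oracle removes the span condition at the price of a constant factor in the dimension [4,5]. Randomized methods need other arguments. Simchowitz [6] proved that order $\sqrt Q$ products are necessary in high dimension. Braverman et al. [7] obtained this order, up to logarithms, in dimension comparable to $\sqrt Q$. Building on the block Krylov reduction of [8], Dereziński, Epperly and Meyer [9] showed that $(1/4-o(1))\sqrt Q\log(1/\epsilon)$ products are needed for accuracy $\epsilon$ in high dimension. Shamir [10] obtained the same order in dimension quadratic in the number of products. These bounds do not give the rate when $k$ is proportional to $n$. They are also too coarse to distinguish one product per call from two.

On the algorithmic side, block conjugate gradients [11], deflation [12] and their randomized relatives [13–15] are faster than conjugate gradients on favorable spectra. We know of no guarantee for them that improves the Chebyshev rate on all spectra. Two questions thus remain. (i) Can random Hessian–vector products improve the worst-case rate within the range $k<n/2$ of (1)? (ii) How large can the improvement be?

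*Contributions* Theorem 3.1 answers the first question. For each fixed $Q>1$ and each fixed ratio $k/n\in(1/4,1/2)$, a randomized method beats the Chebyshev rate exponentially on every quadratic. For large $Q$ and $k/n$ close to $1/2$, it also beats (1). The gain is counted in oracle calls, each of which supplies two products. It does not contradict [1], since random directions violate the span condition.

Theorem 4.1 addresses the second question. For $Q\ge8$, large $n$ and $N\le n/2$, matching $N$ Chebyshev steps takes $N-N^2/(2n)$ calls, up to a constant factor in the error. Theorem 4.2 attains this count asymptotically on the hard distribution, for large $Q$ and $n\gg\sqrt Q\log Q$. Both theorems have versions for any fixed number of products per call.

Section 2 fixes the model and recalls the deterministic bounds. Section 3 constructs the randomized method. Section 4 gives the lower bound and its sharpness, and Section 5 concludes. The longer proofs are in the appendices.

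## 2 Oracles and Deterministic Methods

Norms are Euclidean or spectral, $\|x\|_P^2=x^TPx$, and $\Pi_V$ is the orthogonal projection onto $V$. We consider

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\tfrac12x^TPx-c^Tx,\qquad \mu I\preceq P\preceq LI,\quad c\ne0,\tag{2}$$

with $Q=L/\mu>1$. After a translation, $x_0=0$. After a scaling, $\mu=d-1$ and $L=d+1$, where

$$d=\frac{Q+1}{Q-1}=\frac{\rho+\rho^{-1}}2,\qquad \rho=\rho(Q)=\frac{\sqrt Q-1}{\sqrt Q+1}.$$

The relative error is $\mathcal E_k=\|x_k-x^\star\|/\|x^\star\|$.

**Definition 2.1** A *$b$-product method* is given $\mu$, $L$ and $c$. In each call it submits $b$ vectors simultaneously and receives their products with $P$. After $k$ calls it returns any point $x_k$. Its choices are measurable functions of the earlier answers and, if it is randomized, of a seed independent of $P$.

Apart from one initial call to obtain $c$, the first-order oracle is the case $b=1$ and the generalized first-order oracle is the case $b=2$. Conjugate gradients (CG) use $b=1$ and satisfy [16]

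$$\|x_k-x^\star\|_P\le2\rho^k\|x^\star\|_P.\tag{3}$$

The classical resisting oracle [4,5] shows that a second product does not improve this rate for deterministic methods while $k\le n/3-1$.

**Theorem 2.1** *If $n\ge3k+3$, every deterministic 2-product method has $\mathcal E_k\ge\sqrt{1-\rho^2}\,\rho^{k+1}$ on some problem (2).*

*Proof* Let $A$ be tridiagonal of order $k+2$, with diagonal $(d,\dots,d,d-\rho/2)$ and off-diagonal entries $-1/2$. Its spectrum lies in $[\mu,L]$ by Gershgorin's theorem, and $A^{-1}e_1=2(\rho,\dots,\rho^{k+2})^T$. Put $P=dI+U(A-dI)U^T$ and $c=u_1$, where $U$ has orthonormal columns $u_i$.

Choose $u_{j+1}$ orthogonal to all vectors submitted in calls $1,\dots,j$. The answers to call $j$ then depend only on $u_1,\dots,u_{j+1}$. Finally, choose $u_{k+2}$ orthogonal to all submitted vectors and to $x_k$. The component of $x^\star$ along $u_{k+2}$ gives the bound. □

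## 3 Randomized Methods for the Generalized First-Order Oracle

In this section, all parameters other than $n$ are fixed. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the problems (2).

**Theorem 3.1** *Let $k=\lfloor\theta n\rfloor$. In each of the following cases, a randomized 2-product method satisfies $\mathcal E_k\le\rho^{\beta k}$ with high probability on every problem (2).*

1. *$Q>1$ and $\theta\in(1/4,1/2)$ are arbitrary, and $\beta=\beta(Q,\theta)>1$ is suitably chosen.*
2. *$1<\beta<4-2\sqrt2=1.171\ldots$ is arbitrary, $\theta=\theta(\beta)<1/2$ is suitably chosen, and $Q\ge Q_0(\beta)$.*

We have $\log\rho(Q/1.21)/\log\rho(Q)\to1.1$ as $Q\to\infty$. Hence the second case shows that quadratics cannot establish (1) for all methods that use the oracle.

The method combines two mechanisms. If one end of the spectrum holds few eigenvalues, random products move that end inward. If both ends hold many, then few eigenvalues lie in between, and a block Krylov method removes them at a rate of two per call.

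To choose between the two, we use Gaussian trace estimation [17]. Let $\chi:[\mu,L]\to[0,1]$ be continuous, and approximate it uniformly by a fixed polynomial $\tilde\chi$. For a standard Gaussian vector $g$, the number $g^T\tilde\chi(P)g/n$ has mean $\operatorname{tr}\tilde\chi(P)/n$ and variance $O(1/n)$. Thus $O(1)$ calls estimate $\operatorname{tr}\chi(P)/n$ to any fixed accuracy, with high probability.

### 3.1 Random Deflation

**Lemma 3.1** *Suppose that $P$ is known on a subspace $V$, and that $1/L'\le u^TP^{-1}u\le1/\mu'$ for all unit vectors $u\perp V$. From any point $x$, $j+1$ successive products reduce $\|x-x^\star\|_P$ by the factor $2\rho(L'/\mu')^j$.*

*Proof* Partition $P$ according to $V\oplus V^\perp$. The Schur complement $P_{22}-P_{21}P_{11}^{-1}P_{12}$ is the inverse of $(P^{-1})_{22}$, so its spectrum lies in $[\mu',L']$. A product with it costs one product with $P$. Compute $\nabla f(x)$, minimize exactly over the $V$-coordinates, and apply (3) to the remaining problem. □

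**Lemma 3.2** *Let $0<a<t<1$. Let $E$ and $V$ be subspaces with $\dim E\le an+O(1)$ and $\dim V\ge tn-O(1)$, one fixed and the other uniformly distributed. For every fixed $\nu<(\sqrt t-\sqrt a)/(1+\sqrt a)$ with $\nu>0$, with high probability,*

$$\|\Pi_Ve\|\ge\nu\|e\|\quad(e\in E),\qquad\|\Pi_Eu\|^2\le(1-\nu^2)\|u\|^2\quad(u\perp V).$$

*Proof* Only the relative position matters. We may therefore take $V$ to be a coordinate subspace and $E$ the range of a Gaussian matrix. The singular values of an $r\times q$ standard Gaussian matrix, $r\ge q$, lie within $\sqrt q+z$ of $\sqrt r$ with probability at least $1-2e^{-z^2/2}$ [18, Thm. II.13]. Apply this with $z=n^{1/4}$ to the whole matrix and to the rows belonging to $V$. This proves the first assertion. Both assertions say that $\|\Pi_E\Pi_{V^\perp}\|^2\le1-\nu^2$. □

### 3.2 Block Krylov Interpolation

The next lemma needs no separation between the eigenvalues.

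**Lemma 3.3** *Let $\lambda_i\in[\mu,L]$, let $|c_i|\le1$, and let $g_i$ be independent standard Gaussians, for $i=1,\dots,2s$. With probability at least $1-2^{1-s}$, there are polynomials $\varphi,\psi$ of degree at most $s$ such that*

$$\varphi(0)=1,\qquad\psi(0)=0,\qquad\varphi(\lambda_i)c_i+\psi(\lambda_i)g_i=0\quad\text{for all }i,$$

*and whose coefficients have modulus at most $C^s$. Here $C$ depends only on $\mu$ and $L$.*

*Proof* First let the $\lambda_i$ be distinct and the $c_i$ nonzero. For an index set $I$, let $\operatorname{Van}(I)$ be the absolute Vandermonde determinant of $(\lambda_i)_{i\in I}$, and put

$$w_I=\operatorname{Van}(I)\operatorname{Van}(I^c)\prod_{i\in I}|c_i|,\qquad w=\max_{|I|=s}w_I.$$

The $2s$ unknown coefficients solve a linear system with columns $(c_i\lambda_i^j)_i$ and $(g_i\lambda_i^j)_i$, $1\le j\le s$. By Laplace expansion, its determinant is $F(g)\prod_i\lambda_i$, where

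$$F(g)=\sum_{|I|=s}\pm w_I\prod_{i\notin I}g_i.$$

For every $t$ we have $\mathbb E|g_i+t|^{-1/2}\le\mathbb E|g_i|^{-1/2}<2$. Since $F$ is affine in $g_i$, it follows that $\mathbb E|F|^{-1/2}\le2\,\mathbb E|\partial_iF|^{-1/2}$. Repeat this for the $s$ variables of a monomial with coefficient $\pm w$. We obtain $\mathbb E|F|^{-1/2}\le2^sw^{-1/2}$. By Markov's inequality, with probability at least $1-2^{1-s}$,

$$|F(g)|\ge16^{-s}w,\qquad\prod_i(1+|g_i|)\le8^s.$$

A Vandermonde determinant with one power omitted is the ordinary one times an elementary symmetric polynomial. Hence each numerator in Cramer's rule has modulus at most

$$(1+L)^{2s}\prod_i(1+|g_i|)\max_{|I|\in\{s,s+1\}}w_I.$$

For $|I|=s+1$, the divided difference of a monic polynomial of degree $s$ gives

$$1=\sum_{i\in I}\frac{\lambda_i\prod_{j\notin I}(\lambda_i-\lambda_j)}{\prod_{j\in I\setminus\{i\}}(\lambda_i-\lambda_j)}\le\sum_{i\in I}\lambda_i|c_i|\frac{w_{I\setminus\{i\}}}{w_I}.$$

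Thus $w_I\le(s+1)Lw$, which proves the coefficient bound.

For general data, take a sequence of nondegenerate approximations. By the reverse Fatou lemma, the conclusion holds for infinitely many of them with probability at least $1-2^{1-s}$. A convergent subsequence of the coefficients gives the required polynomials. □

### 3.3 Proof of Theorem 3.1

Passing between the Euclidean norm, the $P$-norm and the residual norm costs factors that depend only on $Q$. These factors are absorbed as $n\to\infty$.

*Case 1.* Put $\varepsilon=(\theta-1/4)/4$ and $s=\lceil(1/4+\varepsilon)n\rceil$. Let $\gamma>0$ be a small constant, chosen below. Let $\chi$ vanish within distance $\gamma/2$ of $\{\mu,L\}$ and equal one at distance at least $\gamma$. Estimate $\operatorname{tr}\chi(P)/n$ to accuracy $\varepsilon$.

Suppose that the estimate is at least $1/2$. Then one of the intervals $[\mu,\mu+\gamma/2]$ and $[L-\gamma/2,L]$ contains at most $(1/4+\varepsilon/2)n$ eigenvalues. Let $E$ be the corresponding eigenspace. For $s$ calls, run CG with the first product and apply the second product to fresh Gaussian vectors. Let $V$ be their span. Lemma 3.2 gives a constant $\nu>0$ for which one of

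$$u^TP^{-1}u\le\frac{1-\nu^2}{\mu}+\frac{\nu^2}{\mu+\gamma/2},\qquad u^TP^{-1}u\ge\frac{1-\nu^2}{L}+\frac{\nu^2}{L-\gamma/2}$$

holds for all unit $u\perp V$. Lemma 3.1 then applies with a condition number $Q'<Q$ that is independent of $n$. The final error is $O(\rho^s\rho(Q')^{k-s})$, where $k-s=3\varepsilon n+O(1)$. This is at most $\rho^{\beta k}$ for some $\beta\in(1,2)$.

Suppose instead that the estimate is below $1/2$. Then we can select $2s$ eigenvalues so that all the others lie within $\gamma$ of $\{\mu,L\}$. This selection is used only in the analysis. Normalize $\|c\|=1$ and draw a fresh Gaussian vector $g$. Use the remaining calls to build the block Krylov space of $(c,g)$, and minimize the residual over it.

Apply Lemma 3.3 to the selected eigenvalues and the corresponding eigenvector coordinates of $c$ and $g$. Put

$$\pi(\lambda)=\big[(1-\lambda/\mu)(1-\lambda/L)\big]^{\lceil\varepsilon n\rceil}.$$

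The residual $\pi(P)(\varphi(P)c+\psi(P)g)$ is attainable, because its degree is at most $(\theta-\varepsilon)n+O(1)$. Its selected coordinates vanish. At the other eigenvalues, $|\pi|\le(\gamma/\mu)^{\varepsilon n}$. Its norm is therefore at most

$$(\gamma/\mu)^{\varepsilon n}C^s(1+\|g\|),$$

with $C$ independent of $\gamma$. For small enough $\gamma$, this is at most $\rho^n$ with high probability.

*Case 2.* Let $a>0$ be small and $\theta=1/2-a/4$. Let $\chi$ equal one below $\mu/a$ and vanish above $2\mu/a$. Estimate $\operatorname{tr}\chi(P)/n$ to accuracy $a$.

If the estimate exceeds $3a$, at least $2an$ eigenvalues lie below $2\mu/a$. Spend $\lceil(1-a)n/2\rceil$ calls on Gaussian vectors, and let $V$ be their span. Then $\dim V^\perp\le an$. Lemma 3.2, with $V^\perp$ as the smaller subspace, gives $\nu=\nu(a)>0$ such that

$$\nu^2a/(2\mu)\le u^TP^{-1}u\le1/\mu\qquad(u\perp V,\ \|u\|=1).$$

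The remaining $an/4-O(1)$ calls thus converge at a rate that does not depend on $Q$. For large $Q$, the error is at most $\rho^n$.

Otherwise, at most $4an$ eigenvalues lie below $\mu/a$. Apply the second product of every call to a fresh Gaussian vector. After $tn$ calls, Lemma 3.2 allows us to use Lemma 3.1 with condition number

$$Q\big(1-\nu_t^2+a+o(1)\big),\qquad\nu_t=\frac{\max\{\sqrt t-2\sqrt a,0\}}{1+2\sqrt a}.$$

Use the first product for the iteration of Lemma 3.1, restarted at a fixed number of equally spaced times. For fixed $z>0$, $\log\rho(zQ)/\log\rho(Q)\to z^{-1/2}$ as $Q\to\infty$. The attained value of $\beta$ therefore tends to a Riemann sum for

$$\frac1\theta\int_0^\theta(1-\nu_t^2+a)^{-1/2}\,dt.$$

As $a\to0$, this expression tends to $2\int_0^{1/2}(1-t)^{-1/2}dt=4-2\sqrt2$. Choose first $a$, then the number of restarts, and then $Q_0$. □

## 4 Lower Bounds for Randomized Methods

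We now bound the possible gain. For $bk<n$, define

$$p=(1-bk/n)^{1/b},\qquad N_b(k)=\begin{cases}n(1-p),&p\ge1/2,\\ \tfrac n2(1-\log 2p),&p<1/2.\end{cases}$$

In particular,

$$N_1(k)=k\quad(k\le n/2),\qquad N_2(k)=n-\sqrt{n(n-2k)}\quad(k\le3n/8).$$

Fix $b\ge1$ and $\varepsilon,\delta\in(0,1)$. From now on, $C$ and the constants in $O(\cdot)$ depend only on these three numbers and may change between occurrences. A *uniform Hessian* is a matrix $P$ drawn from normalized Lebesgue measure on $\{P=P^T:\mu I\prec P\prec LI\}$. The vector $c\neq0$ is fixed.

**Theorem 4.1** *Let $n\ge C$, $bk\le(1-\varepsilon)n$ and $8\le Q\le(\varepsilon n/(4b))^2$. For a uniform Hessian, every randomized $b$-product method satisfies*

$$\mathcal E_k\ge\rho^{N_b(k)}/C$$

*with probability at least $1-\delta$.*

*Proof* See Appendix 2. □

**Theorem 4.2** *Under the same assumptions, there is a deterministic $b$-product method that satisfies*

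$$\mathcal E_k\le Q^C\rho^{\,n(1-p)-Cn/\sqrt Q}$$

*with probability at least $1-\delta$ for a uniform Hessian.*

*Proof* See Appendix 3. □

Suppose that $p\ge1/2$, that $k/n$ is bounded away from zero, that $Q\to\infty$, and that $\sqrt Q\log Q=o(n)$. The two theorems then identify the optimal error for uniform Hessians as $\rho^{(1+o(1))N_b(k)}$.

**Corollary 4.1** *Let $n\ge C$, $bk\le(1-\varepsilon)n$ and $Q\ge8$. For every randomized $b$-product method, there is a problem (2) on which $\mathcal E_k\ge\rho^{N_b(k)}/C$ with probability at least $1-\delta$.*

*Proof* If $Q\le Q':=(\varepsilon n/(4b))^2$, average over $P$ in Theorem 4.1. Otherwise, use the subclass with condition number $Q'$, for which $\rho(Q')^{N_b(k)}\ge1/C$. □

Fix $Q\ge8$ and $\theta\in(1/4,1/3)$, and let $k=\lfloor\theta n\rfloor$. By Theorem 2.1, Hessian–vector products alone do not improve the worst-case rate $\rho^k$. By Corollary 4.1 with $b=1$, randomization alone does not improve it either. Together they give $\rho^{\beta k}$ with $\beta>1$, and necessarily $\beta\le(1-\sqrt{1-2\theta})/\theta$.

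### 4.1 The Unobserved Part of the Hessian

As with the Wishart matrices in [7], the unobserved part of a uniform Hessian is a smaller matrix of the same kind. The parametrization below is the classical one for contractions [19]. The independence of its parameters parallels that of the Verblunsky coefficients in [20].

Let $\mathcal X_m=\{X=X^T\in\mathbb R^{m\times m}:\|X\|<1\}$. Block subscripts refer to the splitting $m=b+m'$.

**Lemma 4.1** *Each $X\in\mathcal X_m$ has a unique representation*

$$X=B\Sigma B^T+J^TX'J,\qquad B=\begin{bmatrix}I&0\\0&W\end{bmatrix},\qquad\Sigma=\begin{bmatrix}\alpha&(I-\alpha^2)^{1/2}\\(I-\alpha^2)^{1/2}&-\alpha\end{bmatrix},\tag{4}$$

*where $\alpha\in\mathcal X_b$, $X'\in\mathcal X_{m'}$, $W\in\mathbb R^{m'\times b}$, $\|W\|<1$, $R=(I-WW^T)^{1/2}$ and $J=[0\ \ R]$.*

*If $X$ is uniform, then $\alpha$, $W$ and $X'$ are independent, and $X'$ is uniform. Moreover, $\alpha$ and $W$ are centered, and*

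$$\mathbb E\,W^TAW=\frac{\operatorname{tr}A}{2m-b+2}I,\qquad\operatorname{Var}\phi(\alpha,W)\le\frac1{m'}\mathbb E\|\nabla\phi\|_F^2\tag{5}$$

*for symmetric $A$ and smooth $\phi$.*

*Proof* The first block column determines $\alpha$ and $W$. The Schur complements of $I\pm\alpha$ in $I\pm X$ are $I-WW^T\pm(X_{22}+W\alpha W^T)$. They are both positive definite exactly when $\|W\|<1$ and $X_{22}+W\alpha W^T=RX'R$ with $X'\in\mathcal X_{m'}$. This proves (4). The change of variables is triangular, with Jacobian

$$\det(I-\alpha^2)^{m'/2}\det(I-W^TW)^{(m'+1)/2}.$$

This gives independence, uniformity and centering.

The vector field $W(I-W^TW)$ has divergence $m'b-(m'+b+1)\|W\|_F^2$. Integration by parts against the density of $W$ gives $\mathbb E\|W\|_F^2=m'b/(2m'+b+2)$. Left and right orthogonal invariance then give the first formula in (5).

Finally, $-\log\det(I-W^TW)=\sum_{i\ge1}\operatorname{tr}(W^TW)^i/i$ is $\|W\|_F^2$ plus a convex function, and the same holds for $\alpha$. The negative logarithm of the joint density thus has Hessian at least $m'I$. The variance bound is the Brascamp–Lieb inequality [21]. □

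Condition on the seed of the method. Write $P=dI+X_0$ and $m_j=n-bj$. After $j$ calls, we maintain a representation

$$P=(\text{known matrix})+\Phi_j^TX_j\Phi_j,$$

where $\Phi_j\in\mathbb R^{m_j\times n}$ is known and surjective, and $X_j$ is uniform on $\mathcal X_{m_j}$ given the history. Initially $\Phi_0=I$.

When the method submits $z_1,\dots,z_b$, rotate $\mathbb R^{m_j}$ so that all $\Phi_jz_i$ lie in the span of the first $b$ coordinates. Reveal $(\alpha,W)$ in the representation (4) of $X_j$, which determines the answers. Put $X_{j+1}=X'$ and $\Phi_{j+1}=J\Phi_j$. Conversely, a method can prescribe these $b$ coordinate directions and recover $(\alpha,W)$, because $\Phi_j$ is surjective.

The subspace $V_j=\ker\Phi_j$ contains all vectors submitted so far. Eliminating $b$ coordinates at each step gives known $D_j$ and $r_j$ such that

$$\min\{2f(x):\Phi_jx=z\}=z^T(D_j+X_j)z-2r_j^Tz+\text{const}.$$

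Here $D_0=dI$ and $r_0=c$. The matrix $R(D_{j+1}+X_{j+1})R$ is the Schur complement of the leading block of $D_j+X_j$. Substituting $X_{j+1}=-I$ shows inductively that $D_j\succeq dI$. We also obtain

$$\min_{x\in V_j}2\big(f(x)-f^\star\big)=r_j^T(D_j+X_j)^{-1}r_j.\tag{6}$$

Replacing $X_j$ by any other element of $\mathcal X_{m_j}$ gives another problem (2). Its Hessian agrees with $P$ on $V_j$, and (6) holds for it too.

### 4.2 A Surrogate Problem

We follow the problem obtained by replacing $X_j$ with $-\omega_jI$. This choice is suggested by subordination in free probability [22], but we use no result from that theory. Omitting the index $j$, define

$$\Gamma=(1-\omega^2)(D-\omega I)^{-1},\qquad y=\Gamma r,\qquad v=r^T\Gamma r,$$

$$\Lambda=-\log\det(\Gamma/2),\qquad M=\operatorname{tr}\Gamma-2m\omega,\qquad\ell=-\log\omega.$$

For $0<\omega<1$, we have $0\prec\Gamma\preceq(1+\omega)I$. Let $\tau$ be the point of $[\omega^2,\omega]$ nearest to $\operatorname{tr}\Gamma^2/(2m)-\omega^2$. The inequalities $(\operatorname{tr}\Gamma)^2/m\le\operatorname{tr}\Gamma^2\le(1+\omega)\operatorname{tr}\Gamma$ give

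$$\operatorname{tr}\Gamma^2=2m(\tau+\omega^2)+O(|M|).\tag{7}$$

In the coordinates of the next call, put

$$S=\Gamma_{11}-\omega I,\qquad u=\log\det D_{11}\ge0,\qquad\hat y=y/\|y\|,\qquad\xi=\|\hat y_1\|^2\in[0,1].$$

The parameter is updated by

$$\omega_0=\rho,\qquad\operatorname{artanh}\omega_{j+1}=\operatorname{artanh}\omega_j-\frac{\operatorname{tr}S_j}{2m_j}.\tag{8}$$

Let $\sigma=-\log\rho$. For $Q\ge8$, we have $\sigma<1$ and $2\le\sigma\sqrt Q\le3$. Initially $\Gamma_0=2\rho I$, $M_0=0$ and $\Lambda_0=n\sigma$. Finally, set

$$G_j=\log\frac{\|y_0\|}{\|y_j\|},\qquad H_j=\frac12\log\frac{v_0}{v_j},\qquad T_j=\sum_{i<j}\ell_i,\qquad U_j=\sum_{i<j}u_i.$$

**Lemma 4.2** *Let $Q\ge8$, $n\ge C$ and $m_K\ge\varepsilon n/2$. For every method, with probability at least $1-\delta/2$, these quantities are well defined and satisfy the following for all $j\le K$.*

- (a) *$\omega_j\ge1/C$, $|M_j|\le C$, $\ell_j\le C\sigma$ and $1/C\le\sqrt Q(1-\omega_j^2)\le C$.*
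- (b) *$\Lambda_j=n\sigma-U_j+O(1)$.*
- (c) *$2G_j=-\sum_{i<j}\log\big(1-(1-\tau_i)\xi_i\big)+O(1)$.*
- (d) *$2H_j\le T_j+U_j+C$.*
- (e) *If $j\ge1$ and $\xi_{j-1}=1$, then $H_j\ge G_j-C\log Q$.*

*Proof* See Appendix 1. □

## 5 Conclusions

Under the span condition of [1], the first-order and generalized first-order oracles are equivalent on quadratics. For randomized methods they are not. The generalized oracle has a strictly better worst-case rate at every fixed ratio $k/n\in(1/4,1/2)$. For $Q\ge8$ and $k\le3n/8$, the improvement is limited by the exponent $n-\sqrt{n(n-2k)}$, which is asymptotically exact for uniform Hessians in the regime stated after Theorem 4.2.

We have not determined the exact worst-case exponent. In particular, we do not know whether a worst-case gain is possible at fixed ratios $k/n\le1/4$.

## Appendix 1: Proof of Lemma 4.2

In Steps 1–3 we consider one call and assume $\omega\ge\omega_*:=e^{-3/\varepsilon}$ and $r\ne0$. A prime denotes a quantity after the call, evaluated at the old value of $\omega$.

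*Step 1: exact identities.* Put

$$g=B^T\Gamma B,\quad h=B^T\Gamma^2B,\quad q=B^T\hat y,\quad t=B^T\Gamma\hat y,\quad\kappa=\Sigma-\omega I+g.$$

Since $J^TJ=I-BB^T$, substituting $X'=-\omega I$ in $D+X$ gives the positive definite matrix

$$Z=D-\omega I+B(\Sigma+\omega I)B^T.$$

We have $\Sigma^2=I$ and $\operatorname{tr}\Sigma=0$. The Woodbury formula and its determinant version therefore give

$$\tilde\Gamma:=(1-\omega^2)Z^{-1}=\Gamma-\Gamma B\kappa^{-1}B^T\Gamma,\qquad\det Z=\frac{|\det\kappa|\det(D-\omega I)}{(1-\omega^2)^b}.$$

Block elimination gives $\Gamma'=J\tilde\Gamma J^T$ and $y'=J\tilde\Gamma r$. Using $Z_{11}=D_{11}+\alpha$, we obtain

$$\begin{aligned}
M'-M&=2b\omega-\operatorname{tr}g-\operatorname{tr}\big(\kappa^{-1}(h-g^2)\big),\\
\Lambda'-\Lambda+u&=\log|\det\kappa|-\log\det(I+D_{11}^{-1}\alpha)-\log\det(2I-2W^TW),\\
\|y'\|^2/\|y\|^2&=1-\|q\|^2-2q^T\kappa^{-1}(t-gq)+q^T\kappa^{-1}(h-g^2)\kappa^{-1}q,\\
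v'&=v-\|y\|^2q^T\kappa^{-1}q-(1-\omega^2)r_1^T(D_{11}+\alpha)^{-1}r_1.
\end{aligned}\tag{9}$$

To normalize the last line, let $\bar v=v-(1-\omega^2)r_1^TD_{11}^{-1}r_1$. Expanding the square shows that

$$\bar v=\min_{a=(a_1,0)}\Big\{(y-a)^T\Gamma^{-1}(y-a)+\frac{\omega\|a\|^2}{1-\omega^2}\Big\},\tag{10}$$

with minimizer $a_1=(1-\omega^2)D_{11}^{-1}r_1$. Since $\Gamma\preceq2I$ and $\omega\ge\omega_*$, both $\|y\|^2/\bar v$ and $\tilde a=a_1/\sqrt{(1-\omega^2)\bar v}$ are bounded by $C$. The last line of (9) becomes

$$v'/\bar v=1-(\|y\|^2/\bar v)\,q^T\kappa^{-1}q+\tilde a^T\alpha(I+D_{11}^{-1}\alpha)^{-1}\tilde a.\tag{11}$$

We also have

$$(1-\omega^2)r_1^T(D_{11}-\omega I)^{-1}r_1\le v,\qquad D_{11}^{-1}\preceq(1-\omega e^{-u})(D_{11}-\omega I)^{-1},$$

where the second inequality uses $\|D_{11}\|\le e^u$. Hence

$$\bar v\ge e^{-\ell-u}v.\tag{12}$$

*Step 2: linearization.* Let $\zeta$ be the vector of all entries of

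$$\alpha,\quad W^TW-\tfrac12I,\quad g-\operatorname{diag}(\Gamma_{11},\omega I),\quad h-\operatorname{diag}\big((\Gamma^2)_{11},(\tau+\omega^2)I\big),\quad q_2,\quad t_2.$$

It has $O(1)$ entries, each $C$-Lipschitz in $(\alpha,W)$. Conditionally on the history, (5) and (7) give

$$\|\mathbb E\zeta\|\le\frac{C(1+|M|)}n,\qquad\mathbb E\|\zeta-\mathbb E\zeta\|^2\le\frac Cn,\qquad\mathbb E\|\zeta-\mathbb E\zeta\|^4\le\frac C{n^2}.\tag{13}$$

For the last bound, apply (5) to the square of each centered entry.

Regard the right-hand sides of (9) and (11) as functions of $\zeta$. At $\zeta=0$,

$$\kappa^{-1}=\begin{bmatrix}0&I\\I&-S\end{bmatrix},\qquad\kappa^{-1}q=\begin{bmatrix}0\\\hat y_1\end{bmatrix},$$

and $h-g^2$ is block diagonal with lower block $\tau I$. Consequently,

$$\Big(M'-M,\ \ \Lambda'-\Lambda+u,\ \ \log\frac{\|y'\|^2}{\|y\|^2},\ \ \log\frac{v'}{\bar v}\Big)\tag{14}$$

takes the value $\big(-(1-\tau)\operatorname{tr}S,\ 0,\ \log(1-(1-\tau)\xi),\ 0\big)$ at $\zeta=0$.

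Apart from $\zeta$, the vector (14) depends only on

$$\omega,\ \tau,\ \Gamma_{11},\ (\Gamma^2)_{11},\ D_{11}^{-1},\ \hat y_1,\ t_1,\ \|y\|^2/\bar v,\ \tilde a.$$

All of these are bounded by $C$ and determined before the answer is revealed. At $\zeta=0$, we have $\|\kappa^{-1}\|\le2$, and the argument of every logarithm is at least $\omega_*^2$. The first and second derivatives of (14) are thus bounded by $C$ on a fixed ball $\|\zeta\|\le\zeta_*$. On that ball, each entry equals its value at zero plus $w^T\zeta+O(\|\zeta\|^2)$. The coefficient $w$ is determined by the history and satisfies $\|w\|\le C$.

*Step 3: changing $\omega$.* Suppose that $\|\zeta\|\le\zeta_*$, and let $\eta=\operatorname{artanh}\omega$. Since $\|S\|\le1$, the update (8) changes $\eta$ by at most $b/(2m)$. For fixed $D$ and $r$,

$$\partial_\eta\Gamma=\Gamma(\Gamma-2\omega I),\qquad\partial_\eta\Lambda=-M,\qquad\partial_\eta M=\operatorname{tr}\Gamma^2-2\omega M-2m(1+\omega^2).$$

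Apply these formulas to the new data. They show that $\log\|y'\|$ and $\log v'$ change by $O(1/n)$, and that $\Lambda'$ changes by $O((1+|M|)/n)$.

The matrix $\operatorname{diag}(0,\Gamma')-\Gamma$ has rank at most $6b$ and norm at most 2. Hence $\operatorname{tr}\Gamma'^2=\operatorname{tr}\Gamma^2+O(1)$. By (7), throughout the update,

$$\partial_\eta M'=-2m(1-\tau)+O(1+|M|).$$

Thus $M'$ changes by $(1-\tau)\operatorname{tr}S+O((1+|M|)/n)$, which cancels the drift found in Step 2. It follows that each of

$$M_{j+1}-M_j,\quad\Lambda_{j+1}-\Lambda_j+u_j,\quad\log\frac{\|y_{j+1}\|^2}{(1-(1-\tau_j)\xi_j)\|y_j\|^2},\quad\log\frac{v_{j+1}}{\bar v_j}\tag{15}$$

has the form $w_j^T\zeta_j+O\big(\|\zeta_j\|^2+(1+|M_j|)/n\big)$, with its own bounded predictable coefficient $w_j$.

*Step 4: summation.* Stop at time $K$, or earlier at the first $j$ for which $\omega_j<\omega_*$, $|M_j|>\sqrt n$ or $\|\zeta_{j-1}\|>\zeta_*$. Before this time, (13) bounds the conditional second and fourth moments of $\zeta_j$ by $C/n$ and $C/n^2$.

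Apply Markov's inequality and Doob's maximal inequality. For $n\ge C$, with probability at least $1-\delta/2$, the following hold over all steps taken:

- every $\|\zeta_j\|$ is at most $\zeta_*$;
- $\sum_j\|\zeta_j\|^2\le C$;
- the four martingales $\sum_jw_j^T(\zeta_j-\mathbb E[\zeta_j\mid\text{history}])$ stay bounded by $C$.

On this event, $|M_j|\le C+(C/n)\sum_{i<j}|M_i|$. Gronwall's inequality gives $|M_j|\le C$ up to and including the stopping time. All partial sums of the quantities (15) are then $O(1)$.

In particular, $\Lambda_j\le n\sigma+C$. The inequality $\log z\le z-1$, applied to the eigenvalues of $\Gamma_j/(2\omega_j)$, gives $m_j\ell_j\le\Lambda_j+M_j/(2\omega_j)$. One update changes $\omega$ by $O(1/n)$, so $\omega_j\ge\omega_*/2$ even at the stopping time. Therefore

$$\ell_j\le\frac{n+C}{\varepsilon n/2}<\frac3\varepsilon.$$

None of the three stopping conditions can thus occur by time $K$.

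The total change of $\eta$ is $O(1)$, and $1-\omega^2=\cosh^{-2}\eta$. This completes (a). Summing (15) gives (b) and (c), and together with (12) it gives (d). If $\xi_{j-1}=1$, we may take $a=y_{j-1}$ in (10). Then

$$v_j\le C\bar v_{j-1}\le C\sqrt Q\,\|y_{j-1}\|^2\le C\sqrt Q\,\|y_j\|^2,$$

which proves (e). □

## Appendix 2: Proof of Theorem 4.1

*Step 1: reduction to the surrogate.* Let $s=\lceil\sqrt Q\rceil$, and let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$. The polynomial

$$\pi(\lambda)=\frac{L\,\big(1-\mathcal T_s(1-2\lambda/L)\big)}{2s^2\lambda}$$

has degree $s-1$, satisfies $\pi(0)=1$, and obeys $|\lambda\pi(\lambda)|\le\mu$ on $[0,L]$. Extend the method by $s-1$ calls to compute the point $x$ with $x-x^\star=\pi(P)(x_k-x^\star)$. Submit $x$ in one further call. With $K=k+s$, we have

$$m_K\ge\varepsilon n/2,\qquad x\in V_K,\qquad\|\nabla f(x)\|\le\mu\|x_k-x^\star\|.$$

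We work on the event of Lemma 4.2 for this extended method. The surrogate with $X_K=-\omega_KI$ is $\mu$-strongly convex and has the same gradient at $x$. By (6),

$$\mu\|x_k-x^\star\|^2\ge\|\nabla f(x)\|^2/\mu\ge v_K/(1-\omega_K^2).\tag{16}$$

*Step 2: the initial error.* The eigenvalues $z_i$ of $X_0$ have density proportional to $\prod_{i<j}|z_i-z_j|$ on $(-1,1)^n$. Let $\phi(z)=(1-z^2)/(d+z)$, which vanishes at $\pm1$. Integration by parts gives

$$\mathbb E\Big[\sum_i\phi'(z_i)+\sum_{i<j}\frac{\phi(z_i)-\phi(z_j)}{z_i-z_j}\Big]=0.$$

Since $\phi(z)=d-z-(d^2-1)/(d+z)$, this reads

$$(d^2-1)\,\mathbb E\sum_{i\le j}\frac1{(d+z_i)(d+z_j)}=\frac{n(n+1)}2.$$

The sum is at least $\frac{n+1}{2n}(\operatorname{tr}P^{-1})^2$. By Jensen's inequality and orthogonal invariance,

$$\mathbb E\,c^TP^{-1}c\le\frac{\|c\|^2}{\sqrt{d^2-1}}=\frac{v_0}{1-\rho^2}.$$

We have $\mu\|x^\star\|^2\le c^TP^{-1}c$. Markov's inequality, (16) and Lemma 4.2(a) now show that, with total probability at least $1-\delta$,

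$$\mathcal E_k\ge e^{-H_K}/C.\tag{17}$$

*Step 3: a determinant inequality.* Since $\|y\|^2\le2v$, we have $H_j\le G_j+C$. Since $\tau_i\ge\omega_i^2$, part (c) gives

$$G_K-G_j\le T_K-T_j+C.\tag{18}$$

Let $\Gamma_\perp$ be the compression of $\Gamma_j$ to $y_j^\perp$. Then

$$\det\Gamma_\perp=\det\Gamma_j\,\frac{v_j}{\|y_j\|^2},\qquad\log\det\frac{\Gamma_\perp}{2\omega_j}\le\frac{\operatorname{tr}\Gamma_j}{2\omega_j}-(m_j-1)\le C.$$

Together these give

$$m_j\ell_j\le\Lambda_j+2H_j-2G_j+C.\tag{19}$$

In particular, $m_j\ell_j\le n\sigma+C$. Inserting (b) and (d) in (19) cancels $U_j$. With (18), we obtain

$$m_j\ell_j\le n\sigma+T_j-2G_j+C\le A-T_j,\qquad A:=n\sigma+2(T_K-G_K)+C_1.$$

Here $C_1$ is a constant. By (18) with $j=0$, we can take it large enough that $A\ge n\sigma$.

*Step 4: solving the recursion.* The last display implies $A-T_j\ge0$ and

$$A-T_{j+1}\ge(1-1/m_j)(A-T_j).$$

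Put $p_i=\prod_{j=i}^{K-1}(1-1/m_j)$. Then $A-T_K\ge p_i(A-T_i)$. By the definition of $A$, for every $i\le K$,

$$2G_K\le n\sigma+T_i+(1-2p_i)(A-T_i)+C_1.\tag{20}$$

If $p_0\ge1/2$, take $i=0$ and use $A\ge n\sigma$. This gives $G_K\le n\sigma(1-p_0)+C$.

Otherwise, take the first $i$ with $p_i\ge1/2$. Then $p_i\le1/2+C/n$, and

$$T_i\le(n\sigma+C)\sum_{j<i}\frac1{m_j}\le(n\sigma+C)\log\frac{p_i}{p_0}.$$

Now (20) gives $G_K\le\frac{n\sigma}2(1-\log2p_0)+C$.

Comparison with an integral shows that $\log p_0=b^{-1}\log(1-bK/n)+O(1/n)$. Hence $p_0=p+O(s/n)$. Since $\sigma s\le C$, both cases yield $H_K\le\sigma N_b(k)+C$. The theorem follows from (17). □

## Appendix 3: Proof of Theorem 4.2

The method computes the quantities of Section 4.2. At step $j$, it requests the direction $\hat y_j$ and the $b-1$ leading eigenvectors of the compression of $\Gamma_j$ to $y_j^\perp$. It returns the minimizer of $f$ on $V_k$, and it stops early if any quantity is undefined. We work on the event of Lemma 4.2 with $K=k$. All $\xi_j$ equal one. Put $\Delta=n\sigma^2+\log Q$.

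*Step 1: the growth of $\ell_j$.* Omit the index $j$. We have $\hat y^TD\hat y\le e^u$, so Jensen's inequality gives

$$\hat y^T\Gamma\hat y\ge\frac{1-\omega^2}{e^u-\omega}\ge\omega+\frac{\omega}{1-\omega^2}(\ell-u).$$

The second inequality is the tangent bound at $u=\ell$ for a convex function of $u$. The Rayleigh quotients of the other $b-1$ directions sum to at least $(b-1)(\operatorname{tr}\Gamma-2)/(m-1)$. Therefore

$$\operatorname{tr}S\ge\frac{\omega}{1-\omega^2}(\ell-u)+(b-1)\omega-\frac Cn.$$

The function $\eta\mapsto-\log\tanh\eta$ is convex, with derivative $-(1-\omega^2)/\omega$. Also, $(1-\omega^2)/2\ge\ell-\ell^2$. Thus (8) gives

$$m_j(\ell_{j+1}-\ell_j)\ge\tfrac12(\ell_j-u_j)+(b-1)\ell_j-C\sigma^2-C/n.$$

Use $m_{j+1}=m_j-b$ and $\ell_{j+1}=\ell_j+O(1/n)$, and sum over the steps. The result is

$$m_j\ell_j\ge n\sigma-\tfrac12(T_j+U_j)-C\Delta.\tag{21}$$

*Step 2: $\Gamma_j$ stays close to a multiple of the identity.* Let $Y_i\in(0,C]$ be the eigenvalues of $\Gamma_j/(2\omega_j)$, and put

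$$F_j=\Lambda_j-m_j\ell_j=-\sum_i\log Y_i.$$

On this range, $-\log Y\ge1-Y+(1-Y)^2/C$. By (a) and (7),

$$\sum_i(1-Y_i)=O(1),\qquad\sum_i(1-Y_i)^2=m_j\frac{\tau_j-\omega_j^2}{2\omega_j^2}+O(1).$$

It follows that $F_j\ge-C$ and $\log(\tau_j/\omega_j^2)\le C(1+|F_j|)/n$. Parts (c) and (e) then give

$$T_j-H_j\le C\Delta+\frac Cn\sum_{i<j}|F_i|.$$

On the other hand, (21), (b) and (d) give

$$-C\le F_j\le\tfrac12(T_j-U_j)+C\Delta\le T_j-H_j+C\Delta.\tag{22}$$

Gronwall's inequality yields $|F_j|\le C\Delta$, and hence $H_j\ge T_j-C\Delta$.

*Step 3: the error.* The first two inequalities in (22) imply $U_j\le T_j+C\Delta$. By (21), we thus have $m_j\ell_j\ge A-T_j$, where now $A=n\sigma-C\Delta$. Therefore

$$A-T_k\le A\prod_{j<k}(1-1/m_j).$$

The product is $p+O(1/n)$, so $H_k\ge n\sigma(1-p)-C\Delta$. Finally, (6) and $D_k\succeq dI$ give

$$\mu\|x_k-x^\star\|^2\le r_k^T(D_k-I)^{-1}r_k\le\frac{d-\omega_k}{d-1}\cdot\frac{v_k}{1-\omega_k^2}\le CQ^{3/2}v_k.$$

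Since $v_0=2\rho\|c\|^2$ and $\|x^\star\|\ge\|c\|/L$, we conclude that

$$\mathcal E_k\le Q^Ce^{-H_k}\le Q^C\rho^{\,n(1-p)-Cn/\sqrt Q}.\qquad\square$$
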